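# Inner Product Dimension of Bayesian Network Classifiers with Unknown Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network classifier with a fixed structure is a linear classifier in a feature space no larger than its probability tables. We study how large this space must be when the structure is not fixed. Consider a binary class and $n$ predictors, each with a bounded number of values and at most $k$ predictor parents, where $k\ge1$ is fixed. We prove that the least dimension in which all the induced decision functions are linearly separable is $n^{k+1}$, up to a factor $O((\log n)^{2k+2})$. The lower bound holds for arbitrary feature maps, even when the only structural choice is that of $k$ superparents. For tree augmented naive Bayes with binary predictors the dimension is exactly $1+n+\binom n2$. In contrast, all these families have VC dimension $O(n\log n)$. The main tool is a lower bound on sign rank that here doubles the exponent obtained by applying Forster's bound to parity functions.

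**Keywords:** Bayesian network classifiers, structure learning, inner product space, sign rank, polynomial threshold function

## 1. Introduction

Much of what is known about the expressive power of Bayesian network classifiers comes from writing them as linear classifiers. Minsky (1961) did so for naive Bayes with binary predictors, and Peot (1996) considered predictors with more values. Jaeger (2003) related the complexity of a network to the degree of a separating polynomial. Nakamura et al. (2005) asked for the smallest inner product space in which all the decision functions of a network are linear. For binary predictors and full probability tables they found its dimension up to a factor of two. Yang and Wu (2012) showed that, without V-structures, this dimension equals the Vapnik-Chervonenkis (VC) dimension. Varando et al. (2015) associated a linear space of polynomials with every predictor sub-graph, and proved that it describes exactly the induced decision functions when there are no V-structures.

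These dimension results concern one graph at a time. In practice the graph is learned: the superparent (Keogh and Pazzani, 2002), the tree (Friedman et al., 1997), or the $k$ parents of each predictor (Sahami, 1996) are chosen from the data. A linear model that replaces such a classifier needs one feature map for all the candidate graphs. Taking all the interactions of at most $k+1$ predictors always works, at a cost of order $n^{k+1}$ features. But each classifier uses only $O(n)$ of these features, and the whole family has VC dimension $O(n\log n)$. Is there a much smaller feature space, perhaps unrelated to polynomials? The spectral bound of Forster (2002), applied to parity functions, only gives a lower bound of order $n^{(k+1)/2}$.

We show that no much smaller space exists. Our results concern exact representation of decision functions, with a binary class that is a parent of every predictor.

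- For fixed $k\ge1$ and predictors with a bounded number of values, the classifiers with at most $k$ predictor parents per node need dimension $n^{k+1}$, up to a power of $\log n$ (Corollary 10). The lower bound already holds for classifiers with $k$ superparents (Theorem 7) and for semi-naive Bayes with groups of at most $k+1$ predictors (Theorem 8).
- For tree augmented naive Bayes with binary predictors the dimension is exactly $1+n+\binom n2$, so the quadratic feature map is optimal (Theorem 9).
- For fixed $d\ge2$, polynomial threshold functions of degree $d$ with only $O(\log n)$ monomials need dimension $\Omega(n^d/(\log n)^{2d})$ (Corollary 13).

The main argument finds a large, nearly diagonal matrix of inner products inside any representation. It uses three known ideas. The isotropic position of Forster (2002) supplies large diagonal entries. Linear threshold functions can have very small discrepancy (Goldmann et al., 1992; Buhrman et al., 2007; Sherstov, 2008), and we use this to force the other entries to be small. A random placement of the relevant variables, reminiscent of pattern matrices (Razborov and Sherstov, 2010), lets us meet both requirements at once. Bun and Juvekar (2026) recently used average margins to bound the sign rank of other compositions of threshold functions, namely intersections. The exact result for trees has a separate, topological proof, in the line of Hatami et al. (2023), Chornomaz et al. (2025) and Frick et al. (2026).

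Section 2 fixes the notation and gives the upper bound. Sections 3.1 and 3.2 develop the lower bound method. We then treat superparent classifiers in Section 3.3, semi-naive Bayes in Section 3.4 and trees in Section 3.5. Section 4 draws the consequences for expressive power, and Section 5 lists what remains open.

## 2. Preliminaries

We write $P$ for probability and $\mathbb E$ for expectation. The bracket $[\,\cdot\,]$ equals $1$ if the enclosed statement is true and $0$ otherwise.

The predictors $X_1,\dots,X_n$ take values in sets $\Omega_i$ with $2\le|\Omega_i|\le m$, and $\Omega=\Omega_1\times\dots\times\Omega_n$. The class $C\in\{-1,+1\}$ has no parents and is a parent of every predictor. The other arcs form the *predictor sub-graph* $\mathcal G$, and $\mathbf{pa}(i)$ indexes the parents of $X_i$ in $\mathcal G$. All probabilities are positive. A classifier without ties induces the *decision function* that maps each $\mathbf x\in\Omega$ to its most probable class. We denote by $\mathcal C(\mathcal G)$ the set of decision functions induced by classifiers with sub-graph $\mathcal G$.

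**Definition 1** *Let $\mathcal F$ be a set of functions from a finite set $\Lambda$ to $\{-1,+1\}$. A representation of $\mathcal F$ in $\mathbb R^q$ consists of vectors $u_f,v_x\in\mathbb R^q$ such that*
$$f(x)\,\langle u_f,v_x\rangle>0\quad\text{for all } f\in\mathcal F,\ x\in\Lambda .$$
*The inner product dimension $\operatorname{Edim}(\mathcal F)$ is the least $q$ for which a representation exists.*

This number is also called the sign rank of $\mathcal F$. It is at most $|\Lambda|$, it does not increase when functions or points are removed, and it is subadditive under unions. For sets closed under negation, counting a zero inner product as $+1$ gives the same number, since $u_f$ can be replaced by $u_f-u_{-f}$.

Let $\mathcal P_{\mathcal G}$ be the linear space of functions $\sum_i\beta_i(x_i,\mathbf x_{\mathbf{pa}(i)})$, where the $\beta_i$ are arbitrary real tables. Let $\operatorname{sgn}(\mathcal P_{\mathcal G})$ be the set of signs of its members that have no zero in $\Omega$. A V-structure consists of two non-adjacent nodes with a common child.

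**Theorem 2 (Varando et al., 2015, Lemma 9 and Theorem 10)** *For every $\mathcal G$ we have $\mathcal C(\mathcal G)\subseteq\operatorname{sgn}(\mathcal P_{\mathcal G})$. Equality holds if $\mathcal G$ has no V-structures.*

For $1\le k<n$ we consider three unions of sets $\mathcal C(\mathcal G)$.

- $\mathcal C^{BAN}_{n,k}$ (Bayesian network-augmented naive Bayes) is the union over all $\mathcal G$ in which every node has at most $k$ parents.
- $\mathcal C^{SP}_{n,k}$ is the union over all $\mathcal G$ in which $k$ fully connected *superparents* are the only parents of each of the other predictors (Webb et al., 2012). For $k=1$ these are the superparent-one-dependence estimators.
- $\mathcal C^{SNB}_{n,k}$ (semi-naive Bayes; Kononenko, 1991) is the union over all $\mathcal G$ that are disjoint unions of fully connected groups of at most $k+1$ nodes.

The last two families are contained in the first, and their graphs have no V-structures. A forest can be completed to a tree by adding arcs, so by Theorem 2 the set $\mathcal C^{BAN}_{n,1}$ is the family of tree augmented naive Bayes (TAN).

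Fix a reference value for every predictor. A function of at most $k+1$ predictors is a linear combination of products of at most $k+1$ indicators $[x_i=\xi]$, with distinct indices $i$ and non-reference values $\xi$. Using these products as the coordinates of $v_{\mathbf x}$ gives
$$\operatorname{Edim}(\mathcal C^{BAN}_{n,k})\le\sum_{j=0}^{k+1}\binom nj(m-1)^j\le (mn)^{k+1}.\tag{1}$$

The polynomials of each of the three families span all the interactions of at most $k+1$ predictors. The following example shows that this alone does not imply a matching lower bound.

**Example 1** Fix $d\ge2$, and let $\mathcal F$ consist of the decision functions on $\{0,1\}^n$ that depend on at most $d$ predictors. They span a space of dimension $\Theta(n^d)$. Nevertheless, $\operatorname{Edim}(\mathcal F)=O(n^d/(\log n)^{d-1})$.

To see this, let $n$ be large and split the predictors into $\lceil n/b\rceil$ parts of size at most $b=\lfloor\log_2 n/(d-1)\rfloor$. Fix a union of $d-1$ parts and number its configurations by $\xi=\xi(\mathbf x)\in\{1,\dots,n\}$. Consider all the functions $f(\mathbf x)=s(\xi,x_j)$, where $1\le j\le n$ and $s:\mathbb Z\times\{0,1\}\to\{-1,+1\}$. In $\mathbb R^{4n}$, with orthonormal basis $e_{h,z}$ for $1\le h\le 2n$ and $z\in\{0,1\}$, put
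$$v_{\mathbf x}=\sum_{i=1}^n3^{-i^2}e_{\xi+i,\,x_i},\qquad u_f=\sum_{h,z}3^{2jh}s(h-j,z)\,e_{h,z}.$$
Then
$$\langle u_f,v_{\mathbf x}\rangle=3^{2j\xi+j^2}\sum_{i=1}^n3^{-(i-j)^2}s(\xi+i-j,x_i).$$
The term $i=j$ decides the sign, because $2\sum_{t\ge1}3^{-t^2}<1$. So $\mathcal F$ is covered by at most $\lceil n/b\rceil^{d-1}$ sets, each of inner product dimension at most $4n$.

## 3. Inner Product Spaces for Classifiers with Unknown Structure

We first prove a criterion that applies to any set of decision functions. We then verify it for specific families of classifiers.

### 3.1 A Lower Bound Criterion

We use the following normalization.

**Theorem 3 (Forster, 2002)** *Let $v_1,\dots,v_M\in\mathbb R^q$, with $M\ge q$, and suppose that any $q$ of these vectors are linearly independent. Then there is an invertible matrix $B$ such that the unit vectors $v_i'=Bv_i/\|Bv_i\|$ satisfy $\frac1M\sum_i\langle u,v_i'\rangle^2=1/q$ for every unit vector $u$.*

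The criterion asks for $D$ random decision functions, each paired with a random distribution on the points. Each distribution must be able to reach any dense set chosen on the basis of its own function. It must also give small discrepancy to each of the other functions.

**Theorem 4** *Let $\mathcal F$ be a set of decision functions over a finite set $\Lambda$. Let $D\ge1$ be an integer, $\delta=1/(2D)$ and $0<\gamma\le1$. Suppose that random functions $f_1,\dots,f_D\in\mathcal F$ and random distributions $\nu_1,\dots,\nu_D$ on $\Lambda$, all defined on one finite probability space, satisfy the following conditions.*

*(a) For every $\tau$, and every map that assigns to each $f\in\mathcal F$ a set $A(f)\subseteq\Lambda$ with $|A(f)|\ge\delta|\Lambda|$,*
$$P\big(\nu_\tau(A(f_\tau))\ge\delta/2\big)\ge\gamma .$$

*(b) For all $\tau'\ne\tau$ and all functions $\alpha:\mathcal F\to[-1,1]$ and $\beta:\Lambda\to[-1,1]$,*
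$$\Big|\,\mathbb E\sum_{x\in\Lambda}\nu_\tau(x)\,\alpha(f_{\tau'})\,f_{\tau'}(x)\,\beta(x)\Big|\le\varepsilon:=\frac{\gamma}{12D^4}.$$

*Then $\operatorname{Edim}(\mathcal F)\ge\gamma D/2$.*

**Proof** Take a representation in dimension $q=\operatorname{Edim}(\mathcal F)\le|\Lambda|$. We may assume $q\le D$. The representation is defined by finitely many strict inequalities, so after a small perturbation any $q$ of the vectors $v_x$ are independent. With $B$ as in Theorem 3, replace $v_x$ by $Bv_x$ and $u_f$ by $(B^{-1})^{\mathsf T}u_f$, and scale all the vectors to unit length. The signs are unchanged, and for every $f$ the average of $\langle u_f,v_x\rangle^2$ over $\Lambda$ is $1/q\ge2\delta$. These squares are at most $1$, so the set
$$A(f)=\{x:\ |\langle u_f,v_x\rangle|\ge\sqrt\delta\,\}$$
has at least $\delta|\Lambda|$ points.

Since $|\langle u_f,v_x\rangle|=f(x)\langle u_f,v_x\rangle$, we can apply (b) to each of the $q$ coordinates of the inner product. For $\tau'\neq\tau$ this gives
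$$\mathbb E\sum_x\nu_\tau(x)\,|\langle u_{f_{\tau'}},v_x\rangle|\le q\varepsilon\le D\varepsilon .$$
Define the random set
$$Q_\tau=\Big\{x:\ \sum_{\tau'\ne\tau}|\langle u_{f_{\tau'}},v_x\rangle|\ge\sqrt\delta\Big\}.$$
Markov's inequality gives $\mathbb E\,\nu_\tau(Q_\tau)\le D^2\varepsilon/\sqrt\delta$. A second application gives
$$P\big(\nu_\tau(Q_\tau)\ge\delta/2\big)\le2D^2\varepsilon\,\delta^{-3/2}\le6D^4\varepsilon=\gamma/2 .$$

Call $\tau$ *good* if $A(f_\tau)\setminus Q_\tau$ is non-empty. By (a) and the last inequality, each $\tau$ is good with probability at least $\gamma/2$. Hence some outcome has at least $\gamma D/2$ good indices. Fix that outcome, and choose $x_\tau\in A(f_\tau)\setminus Q_\tau$ for every good $\tau$.

Consider the matrix, indexed by the good indices, with entry $\langle u_{f_{\tau'}},v_{x_\tau}\rangle$ in row $\tau$ and column $\tau'$. In each row, the diagonal entry has absolute value at least $\sqrt\delta$, and the absolute values of the other entries sum to less than $\sqrt\delta$. The matrix is strictly diagonally dominant and therefore invertible. Its rank is at most $q$, so $q\ge\gamma D/2$. ■

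### 3.2 Blocks of Binary Predictors

The next two lemmas will provide conditions (b) and (a), respectively. Let $Y=\{0,1\}^\ell$ be the set of values of a *block* of $\ell$ bits. A *threshold* is a pair $w=(\mathbf c,\theta)\in\mathbb Z^\ell\times\mathbb Z$, and we write
$$L_w(y)=\langle\mathbf c,y\rangle-\theta-\tfrac12,\qquad g_w(y)=\operatorname{sgn}L_w(y).$$
The first lemma is a version of the known discrepancy bounds cited in Section 1. We prove it because we need the marginal of $y$ to be uniform.

**Lemma 5** *For every even $\ell\ge2$ there is a finitely supported distribution $\mu$ of pairs $(w,y)$, with $y$ uniform on $Y$, such that*
$$\big|\mathbb E_\mu\,\alpha(w)\,g_w(y)\,\beta(y)\big|\le\ell\,2^{-\ell/4}$$
*for all functions $\alpha,\beta$ with values in $[-1,1]$.*

**Proof** Let $K=2^{\ell/2}$. Choose $y\in Y$, $\mathbf c\in\{0,\dots,K-1\}^\ell$ and $\sigma\in\{0,1\}$ uniformly and independently, and put $\theta=\langle\mathbf c,y\rangle-\sigma$. Then $g_w(y)=2\sigma-1$. With $p_{\mathbf c}(t)=\mathbb E_y\,\beta(y)[\langle\mathbf c,y\rangle=t]$, the expectation in the statement equals
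$$I=\tfrac12\,\mathbb E_{\mathbf c}\sum_{\theta=-1}^{\ell(K-1)}\alpha(\mathbf c,\theta)\big(p_{\mathbf c}(\theta+1)-p_{\mathbf c}(\theta)\big).$$
The sum has at most $\ell K$ terms. Let $y'$ be an independent copy of $y$, and let $Z=\langle\mathbf c,y-y'\rangle$. By the Cauchy-Schwarz inequality,
$$I^2\le\frac{\ell K}4\,\mathbb E_{\mathbf c}\sum_{\theta\in\mathbb Z}\big(p_{\mathbf c}(\theta+1)-p_{\mathbf c}(\theta)\big)^2
=\frac{\ell K}4\,\mathbb E_{y,y'}\,\beta(y)\beta(y')\,J(y,y'),$$
where $J(y,y')=2P_{\mathbf c}(Z=0)-P_{\mathbf c}(Z=1)-P_{\mathbf c}(Z=-1)$.

Suppose that $y$ and $y'$ differ in at least two bits. Then $Z$ is a sum of at least two independent variables, each uniform on $K$ consecutive integers. The mass function of a sum of two such variables changes by at most $K^{-2}$ between consecutive integers, and further convolution preserves this property. Thus $|J|\le2K^{-2}$.

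The remaining pairs $(y,y')$ have probability $(\ell+1)K^{-2}$ and satisfy $|J|\le2$. Therefore
$$I^2\le\frac{\ell K}{4}\cdot\frac{2(\ell+2)}{K^2}\le\frac{\ell^2}{K}.\qquad■$$

We write $\mu_W$ for the marginal distribution of $w$, and $\mu(\cdot\mid w)$ for the conditional distribution of $y$. When $w$ is drawn from $\mu_W$, the mean of $\mu(\cdot\mid w)$ is the uniform distribution.

The second lemma says that a dense set usually keeps a large measure when a few random coordinates are constrained at random. Its entropy step is the usual proof of Shearer's inequality (Chung et al., 1986).

**Lemma 6** *Let $\Lambda=Y_1\times\dots\times Y_N$ be finite, and let $A\subseteq\Lambda$ satisfy $|A|\ge\delta|\Lambda|>0$. Let $T$ be a random subset of $\{1,\dots,N\}$ with $P(a\in T)\le p$ for every $a$. Let $\nu$ be the product of a random distribution $\nu_T$ on the coordinates in $T$ and the uniform distribution on the other coordinates. If $\mathbb E(\nu_T\mid T)$ is uniform, then*
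$$P\big(\nu(A)<\delta/2\big)\le\sqrt{2p\ln(1/\delta)}.$$

**Proof** Let $\mathbf y$ be uniform on $A$, let $H$ denote entropy in nats, and put
$$\kappa_a=\ln|Y_a|-H(y_a\mid y_1,\dots,y_{a-1})\ge0 .$$
The chain rule gives $\sum_a\kappa_a=\ln(|\Lambda|/|A|)\le\ln(1/\delta)$.

Condition on $T$, and let $\psi$ be the density of $\mathbf y_T$ with respect to the uniform distribution. Conditioning does not increase entropy, so the relative entropy of $\mathbf y_T$ with respect to that distribution is at most $\kappa(T)=\sum_{a\in T}\kappa_a$. By Pinsker's inequality, the uniform average of $|\psi-1|$ is at most $\sqrt{2\kappa(T)}$.

The ratio $R=\nu(A)|\Lambda|/|A|$ is the average of $\psi$ under $\nu_T$. Since $\nu_T$ has uniform mean, $\mathbb E(R\mid T)=1$ and $\mathbb E(|R-1|\mid T)\le\sqrt{2\kappa(T)}$. Hence
$$P(R<\tfrac12\mid T)\le2\,\mathbb E\big(\max(1-R,0)\mid T\big)=\mathbb E(|R-1|\mid T)\le\sqrt{2\kappa(T)} .$$
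The event $\nu(A)<\delta/2$ implies $R<1/2$. To finish, average over $T$, using $\mathbb E\,\kappa(T)\le p\ln(1/\delta)$ and the concavity of the square root. ■

In Sections 3.3 and 3.4 we fix $1\le k<n$ and take
$$\ell=32(k+1)\lceil\log_2(2n)\rceil.\tag{2}$$
Since $\ell\ge64$, we have $\ell\le2^{\ell/8}$. So for every $1\le D\le n^{k+1}$,
$$\ell\,2^{-\ell/4}\le(2n)^{-4(k+1)}\le\frac{2^{-k-1}}{12D^4},\qquad \sqrt{\frac{2\ln(2D)}{\ell}}\le\frac12 .\tag{3}$$
We name two values of each predictor $0$ and $1$. A polynomial in bits is extended to $\Omega$ by reading $x_i$ as $[x_i=1]$.

### 3.3 Superparent Classifiers

There are $\binom nk$ choices of superparents, and for fixed $k$ and $m$ each choice has a representation in dimension $O(n)$. The next theorem shows that concatenating these representations is optimal up to a power of $\log n$.

**Theorem 7** *For all $1\le k<n$, with $\ell$ as in (2),*
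$$\operatorname{Edim}(\mathcal C^{SP}_{n,k})\ge\frac12\left(\frac{n}{2^{k+3}\ell^2}\right)^{k+1}.$$

**Proof** Let $b=\lfloor n/(2^{k+1}\ell^2)\rfloor$. If $b=0$ the bound is less than $1$, so assume $b\ge1$. Put $s=k+2^k\le 2^{k+1}$ and $N=sb\ell$. Then $N\ell\le n$, and we can form $N$ disjoint blocks of $\ell$ predictors. Setting the remaining predictors to $0$ identifies $\Lambda=Y^N$ with a subset of $\Omega$.

*The decision functions.* Choose $k$ distinct blocks, and let $\mathbf e(\mathbf y)\in\{0,1\}^k$ list their first bits. Choose $2^k$ further distinct blocks $a_{\mathbf e}$, and thresholds $w_{\mathbf e}$, indexed by $\mathbf e\in\{0,1\}^k$. Consider
$$r(\mathbf y)=\sum_{\mathbf e\in\{0,1\}^k}[\mathbf e(\mathbf y)=\mathbf e]\;L_{w_{\mathbf e}}(y_{a_{\mathbf e}}).\tag{4}$$
The extension of $r$ to $\Omega$ takes values in $\mathbb Z+\frac12$, so it has no zeros. After expansion, each term depends on the $k$ chosen bits and on at most one other predictor. By Theorem 2, $\operatorname{sgn}r$ is induced by a classifier with those $k$ predictors as superparents. It therefore suffices to bound $\operatorname{Edim}(\mathcal F)$, where $\mathcal F$ is the set of all these functions $\operatorname{sgn}r$ on $\Lambda$.

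*The random construction.* We introduce $sb$ labels, called *roles*, of two kinds:

- a *switch* $(h,j)$ for every $1\le h\le k$ and $1\le j\le b$;
- a *leaf* $(\boldsymbol\pi,j)$ for every $\boldsymbol\pi\in\{0,1\}^k$ and $1\le j\le b$.

Assign the roles to blocks by a uniformly random injection, and write $y^\rho$ for the block of $\mathbf y$ assigned to role $\rho$. Independently, give each switch $\rho$ a uniform bit $z_\rho$, and give each leaf $\rho$ a threshold $w_\rho$ drawn from $\mu_W$. We call these the *parameters* of the roles.

Let $h(\boldsymbol\pi)$ be the position of the first zero of $\boldsymbol\pi$, with $h(\mathbf 1)=k+1$ for the all-ones vector. We use the $D=b^{k+1}$ indices $\tau=(j_1,\dots,j_{k+1})\in\{1,\dots,b\}^{k+1}$, and put $\delta=1/(2D)$. The index $\tau$ *owns* $s$ roles: the switches $(h,j_h)$ for $h\le k$, and the leaves $(\boldsymbol\pi,j_{h(\boldsymbol\pi)})$ for all $\boldsymbol\pi$.

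To define $f_\tau(\mathbf y)$, let $\pi_h=1$ if the first bit of $y^{(h,j_h)}$ differs from $z_{(h,j_h)}$, and let $\pi_h=0$ otherwise. This selects the leaf $\rho=(\boldsymbol\pi,j_{h(\boldsymbol\pi)})$, and we set
$$f_\tau(\mathbf y)=g_{w_\rho}(y^\rho).$$
This is the sign of a polynomial of the form (4), so $f_\tau\in\mathcal F$.

Under $\nu_\tau$ the blocks are independent, with the following distributions.

| Block | Distribution under $\nu_\tau$ |
|---|---|
| switch $\rho$ owned by $\tau$ | uniform, given that the first bit is $1-z_\rho$ |
| switch $\rho$ not owned by $\tau$ | uniform, given that the first bit is $z_\rho$ |
| leaf $\rho$ not owned by $\tau$ | $\mu(\cdot\mid w_\rho)$ |
| leaf owned by $\tau$, or block with no role | uniform |

We check the conditions of Theorem 4 with $\gamma=2^{-k-1}$.

*Condition (b).* Let $\tau'=(j_1',\dots,j'_{k+1})\ne\tau$, and draw $\mathbf y$ from $\nu_\tau$. In the evaluation of $f_{\tau'}(\mathbf y)$ we have $\pi_h=[j_h'=j_h]$ for every $h\le k$, with probability one. Thus $h(\boldsymbol\pi)$ is the first position at which $\tau$ and $\tau'$ differ. The selected leaf $\rho=(\boldsymbol\pi,j'_{h(\boldsymbol\pi)})$ depends only on $\tau$ and $\tau'$, and $\tau$ does not own it.

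Condition on the injection, on all the parameters except $w_\rho$, and on all the blocks except $y^\rho$. The pair $(w_\rho,y^\rho)$ then has distribution $\mu$. Moreover, $\alpha(f_{\tau'})$ is a function of $w_\rho$, $\beta(\mathbf y)$ is a function of $y^\rho$, and $f_{\tau'}(\mathbf y)=g_{w_\rho}(y^\rho)$. Lemma 5 and (3) give (b).

*Condition (a).* Fix $\tau$, and let $\mathbf z\in\{0,1\}^k$ list the parameters of its switches. Let $\Gamma$ be the description of $f_\tau$ in the form (4). That is, $\Gamma$ lists the $k$ switch blocks and, for every $\mathbf e$, the block and the threshold used when $\mathbf e(\mathbf y)=\mathbf e$.

The key observation is that $\Gamma$ is independent of $\mathbf z$. For any fixed $\mathbf z$, the pattern $\mathbf e$ selects the leaf with $\boldsymbol\pi=\mathbf e\oplus\mathbf z$, where $\oplus$ is addition modulo two. Each leaf owned by $\tau$ is therefore selected by exactly one pattern. Given $\mathbf z$, the description $\Gamma$ thus consists of a uniformly random list of $s$ distinct blocks and, independently, $2^k$ independent thresholds from $\mu_W$. This distribution does not depend on $\mathbf z$.

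Condition on $\Gamma$, which fixes $A=A(f_\tau)$. The product sets $\Lambda_{\mathbf e}=\{\mathbf y:\mathbf e(\mathbf y)=\mathbf e\}$ partition $\Lambda$. We can therefore choose $\mathbf e$, as a function of $\Gamma$, with $|A\cap\Lambda_{\mathbf e}|\ge\delta|\Lambda_{\mathbf e}|$. With probability $2^{-k}$ we have $\mathbf z=\mathbf e\oplus\mathbf 1$. Condition on this event too. Then $\nu_\tau$ is supported on $\Lambda_{\mathbf e}$.

So far we have conditioned only on the blocks and parameters of the roles owned by $\tau$. Let $T$ be the set of blocks assigned to the other roles. Each block belongs to $T$ with probability at most
$$\frac{sb-s}{N-s}\le\frac{sb}{N}=\frac1\ell .$$
Given the injection, the parameters of these other roles still have their original independent distributions. Averaging over them makes the blocks in $T$ jointly uniform. The blocks outside $T$ are uniform on the corresponding factors of $\Lambda_{\mathbf e}$. Lemma 6, applied to $A\cap\Lambda_{\mathbf e}$ in $\Lambda_{\mathbf e}$, and (3) show that $\nu_\tau(A)\ge\delta/2$ with conditional probability at least $1/2$. This proves (a).

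Theorem 4 now gives $\operatorname{Edim}(\mathcal F)\ge\frac12(b/2)^{k+1}$. The result follows from $b\ge n/(2^{k+2}\ell^2)$. ■

### 3.4 Semi-Naive Bayes

A superparent is adjacent to every other predictor. The same exponent arises when all the connected components of the sub-graph are small.

**Theorem 8** *Let $1\le k<n$, $d=k+1$, and let $\ell$ be as in (2). Then*
$$\operatorname{Edim}(\mathcal C^{SNB}_{n,k})\ge\frac14\left\lfloor\frac{n}{d^2\ell^{d+1}}\right\rfloor^{d}.$$

**Proof** Let $b=\lfloor n/(d^2\ell^{d+1})\rfloor$, which we may assume to be positive, and let $N=db\ell$. Let $\mathcal F$ be the set of functions $\prod_{h=1}^dg_{w_h}(y_{a_h})$ on $Y^N$, with distinct $a_1,\dots,a_d$ and arbitrary thresholds.

We first realize $\mathcal F$ by semi-naive Bayes classifiers. Label $Nd\ell^d\le n$ of the predictors as $X_{a,h,\mathbf t}$, with $1\le a\le N$, $1\le h\le d$ and $\mathbf t\in\{1,\dots,\ell\}^d$. Identify $\mathbf y\in Y^N$ with the instance in which $x_{a,h,\mathbf t}$ is bit number $t_h$ of $y_a$ and all the other predictors are $0$. Write the affine function $L_{w_h}$ as a sum of $\ell$ functions $\lambda_{h,t}$, where $\lambda_{h,t}$ depends only on bit $t$. On these instances,
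$$\prod_{h=1}^dL_{w_h}(y_{a_h})=\sum_{\mathbf t}\ \prod_{h=1}^d\lambda_{h,t_h}(x_{a_h,h,\mathbf t}).$$
The summands depend on pairwise disjoint groups of $d$ predictors. Hence the right-hand side belongs to $\mathcal P_{\mathcal G}$, where $\mathcal G$ is fully connected on each group and has no other arcs. Adding a suitable small constant removes any zeros in $\Omega$ without changing the signs on $Y^N$. By Theorem 2, $\operatorname{Edim}(\mathcal C^{SNB}_{n,k})\ge\operatorname{Edim}(\mathcal F)$.

Now take $db$ roles $\rho=(h,j)$, with $1\le h\le d$ and $1\le j\le b$. Assign them to blocks by a uniformly random injection, and give them independent thresholds $w_\rho$ from $\mu_W$. Each of the $D=b^d$ indices $\tau=(j_1,\dots,j_d)$ owns the roles $(h,j_h)$. Let $f_\tau$ be the product of $g_{w_\rho}(y^\rho)$ over those roles. Under $\nu_\tau$ the blocks are independent, $y^\rho$ has distribution $\mu(\cdot\mid w_\rho)$ for every role not owned by $\tau$, and all the other blocks are uniform.

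For (b), choose a role $\rho$ owned by $\tau'$ but not by $\tau$, and condition on everything except $(w_\rho,y^\rho)$. Then $f_{\tau'}(\mathbf y)$ is a fixed sign times $g_{w_\rho}(y^\rho)$, so Lemma 5 and (3) apply as before.

For (a), condition on the blocks and thresholds of the roles owned by $\tau$. This fixes $A(f_\tau)$. Lemma 6 with $p=db/N=1/\ell$, together with (3), gives (a) with $\gamma=1/2$. Theorem 4 yields $\operatorname{Edim}(\mathcal F)\ge b^d/4$. ■

### 3.5 Tree Augmented Naive Bayes

For trees over binary predictors we can find the exact dimension, even when the arcs must come from a prescribed set of candidates. Let $\mathcal H$ be a simple undirected graph on the predictors, with $e(\mathcal H)$ edges. Let $\mathcal C^{TAN}_{\mathcal H}$ be the union of $\mathcal C(\mathcal G)$ over all $\mathcal G$ that have at most one parent per node and whose arcs are edges of $\mathcal H$.

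The proof uses two ideas from the study of spherical dimension (Chornomaz et al., 2025): coordinate functions give rise to large spheres of realizable distributions, and such spheres can be joined in a product of classes.

**Theorem 9** *If all the predictors are binary, then $\operatorname{Edim}(\mathcal C^{TAN}_{\mathcal H})=1+n+e(\mathcal H)$. In particular, for $n\ge2$ binary predictors,*
$$\operatorname{Edim}(\mathcal C^{BAN}_{n,1})=1+n+\binom n2 .$$

**Proof** Take $\Omega=\{-1,+1\}^n$ and put $x_0=1$. The features $1$, $x_i$, and $x_ix_j$ for the edges of $\mathcal H$ give the upper bound.

For $0\le j\le n$ define
$$S_j=\{\mathbf x: x_j=1\text{ and }x_l=-1\text{ for all }l>j\},\qquad I_j=\{0\}\cup\{i:1\le i<j,\ \{i,j\}\in\mathcal H\}.$$
The sets $S_j$ partition $\Omega$, and $\sum_j|I_j|=1+n+e(\mathcal H)$. Given indices $i_j\in I_j$ and signs $s_j$, consider
$$r(\mathbf x)=\sum_{j=0}^n2^js_j\,x_{i_j}\,\frac{1+x_j}2 .$$
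On $S_j$ the terms after the $j$-th vanish, and the $j$-th dominates the sum of the earlier ones. Also, $r\in\mathcal P_{\mathcal G}$ for the forest with an arc from $X_{i_j}$ to $X_j$ whenever $i_j\ne0$. By Theorem 2, $f=\operatorname{sgn}r$ belongs to $\mathcal C^{TAN}_{\mathcal H}$, and
$$f(\mathbf x)=s_jx_{i_j}\quad\text{for all }\mathbf x\in S_j,\ 0\le j\le n.\tag{5}$$

Suppose that there is a representation in $\mathbb R^q$ with $q<\sum_j|I_j|$. For $\boldsymbol\eta\in\{-1,+1\}^{I_j}$, let $\mathbf x(\boldsymbol\eta)\in S_j$ have coordinates $x_i=\eta_0\eta_i$ for $i\in I_j$, $x_j=1$, and $-1$ elsewhere. For a non-zero $\mathbf c\in\mathbb R^{I_j}$, let the $\eta_i$ be independent signs with means $c_i/\|\mathbf c\|_\infty$, and put
$$\Phi_j(\mathbf c)=\|\mathbf c\|_\infty\;\mathbb E\big(\eta_0\,v_{\mathbf x(\boldsymbol\eta)}\big),\qquad\Phi_j(\mathbf 0)=\mathbf 0 .$$
The map $\Phi_j$ is continuous. It is also odd, because $\mathbf x(-\boldsymbol\eta)=\mathbf x(\boldsymbol\eta)$.

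By the Borsuk-Ulam theorem, a continuous odd map from the unit sphere of $\mathbb R^M$ to $\mathbb R^q$ has a zero whenever $q<M$. So there are vectors $\mathbf c^j\in\mathbb R^{I_j}$, not all zero, with $\sum_j\Phi_j(\mathbf c^j)=\mathbf 0$.

For each non-zero $\mathbf c^j$, let $i_j$ be a coordinate of largest absolute value and let $s_j$ be its sign. Choose the other $i_j$ and $s_j$ arbitrarily, and take $f$ as in (5). When $\mathbf c^j\ne\mathbf 0$ we have $\eta_{i_j}=s_j$ with probability one, and so
$$f(\mathbf x(\boldsymbol\eta))=s_j\eta_0\eta_{i_j}=\eta_0 .$$
It follows that $\langle u_f,\Phi_j(\mathbf c^j)\rangle>0$ for each such $j$. This contradicts $\sum_j\Phi_j(\mathbf c^j)=\mathbf 0$. ■

## 4. Expressive Power of Classifiers with Unknown Structure

Theorem 7 and the upper bound (1) determine the exponent for every family between the superparent classifiers and those with at most $k$ predictor parents per node. One such family is obtained by allowing all the sub-graphs of in-degree at most $k$ that have no V-structures.

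**Corollary 10** *Let $k\ge1$ and $\mathcal C^{SP}_{n,k}\subseteq\mathcal C_n\subseteq\mathcal C^{BAN}_{n,k}$.*

*i) For fixed $k$ and $m$ there are constants $c_1,c_2>0$ such that, for all $n>k$,*
$$c_1\frac{n^{k+1}}{(\log n)^{2k+2}}\le\operatorname{Edim}(\mathcal C_n)\le c_2\,n^{k+1}.$$

*ii) If $k=o(\log n)$ and $m=n^{o(1)}$, then $\log\operatorname{Edim}(\mathcal C_n)=(1+o(1))(k+1)\log n$.*

**Proof** Combine Theorem 7 with (1). In case i) we have $\ell=O(\log n)$, and in case ii) we have $2^{k+3}\ell^2=n^{o(1)}$. ■

Freeing the structure has a much smaller effect on the VC dimension, as a standard counting argument shows.

**Lemma 11** *A union of $M$ sets $\mathcal C(\mathcal G)$, where every $\mathcal G$ has at most $k$ parents per node, has VC dimension at most $2\log_2M+4nm^{k+1}$.*

**Proof** Each $\mathcal P_{\mathcal G}$ has dimension at most $\Delta=nm^{k+1}$, so each $\mathcal C(\mathcal G)$ has VC dimension at most $\Delta$. If the union shatters $t\ge\Delta$ points, Sauer's lemma gives $2^t\le M(et/\Delta)^\Delta$. Since $\log_2(eu)\le u/2+2$ for $u>0$, we obtain $t\le\log_2M+t/2+2\Delta$. ■

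**Corollary 12** *For fixed $k\ge1$ and $m$, the families $\mathcal C^{SP}_{n,k}$, $\mathcal C^{SNB}_{n,k}$ and $\mathcal C^{BAN}_{n,k}$ all have inner product dimension $n^{k+1+o(1)}$. The first has VC dimension $O(n)$, and the other two have VC dimension $O(n\log n)$.*

**Proof** The first statement follows from Theorems 7 and 8 and from (1). For the second, apply Lemma 11. There are at most $n^k$ superparent graphs, and at most $n^{kn}$ graphs with at most $k$ parents per node. ■

The two dimensions, which agree for a single graph without V-structures, thus differ by a factor of at least $n^{k-o(1)}$ once the $k$ superparents are free.

Our last corollary does not refer to Bayesian networks. It says that, for fixed degree, even very sparse polynomial threshold functions need nearly the full polynomial feature space.

**Corollary 13** *For every fixed $d\ge2$ there is a constant $c$ with the following property. The decision functions on $\{0,1\}^n$ that are signs of polynomials of degree at most $d$ with at most $c\log n$ monomials have inner product dimension $\Omega(n^d/(\log n)^{2d})$ and $O(n^d)$.*

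**Proof** Put $k=d-1$. The proof of Theorem 7 uses only polynomials of the form (4). These have degree at most $d$ and at most $2^k(2^k\ell+1)=O(\log n)$ monomials. The multilinear monomials of degree at most $d$ give the upper bound. ■

## 5. Conclusions

We have found the size of the feature space needed to express a Bayesian network classifier whose structure is to be learned. For fixed in-degree $k$ and predictors with a bounded number of values, it is $n^{k+1}$ up to a power of $\log n$. For TAN with binary predictors it is exactly the dimension of the space of quadratic polynomials. Structure learning therefore keeps the VC dimension almost linear in $n$, while every linear model that contains the same decision functions must be nearly as large as the model with all interactions of order $k+1$.

Several questions remain open. We have not removed the logarithmic gap for $k\ge2$, nor for the superparent and semi-naive families with $k=1$. Example 1 shows that logarithmic savings do occur for a smaller family, so the gap need not come entirely from the proof. Our bounds also leave open the dependence on the number of values of the predictors, and the exponent when $k$ is of order $\log n$ or larger. Finally, we have considered only exact representations, and we do not know whether the same exponent is needed when a constant classification error is allowed.
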